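# Exponential density of valleys in the learning landscape of a perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training energy of a perceptron with weight decay, Gaussian inputs and a bounded, smooth, nondegenerate cost. The number of examples is proportional to the dimension $N$. Suppose that the cavity equations have no solution satisfying the Almeida–Thouless condition. We prove that the number of macroscopically separated weight vectors within energy $K$ of the ground state lies between $e^{cK}$ and $e^{CK}$. This holds for every $K$ from a large constant up to $N$, with failure probability exponentially small in $K$. For regression with a cost that reaches its maximum on all large residuals, such as Tukey's, and noise with a positive continuous density, the same bounds hold for true local minima when $K$ is fixed and $N\to\infty$. If instead a stable solution uniquely minimizes the replica-symmetric energy, there is a single valley.

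## 1. Introduction

Mean-field theories describe batch learning by singling out one example and treating the others as a background. Wong, Li and Luo [1] followed this idea from the dynamics to the steady state, and arrived at two pictures. When the Almeida–Thouless stability condition holds, the energy landscape is smooth. When it fails, as it does whenever the activations have a band gap, the landscape is rough. Their account of the rough case rests on an assumption borrowed from spin glasses [2]: the number of local minima is exponential in their energy. The relevant energies are those of a single example, of order one within a total of order $N$.

Much of the smooth picture is now rigorous. Vilucchio et al. [3] proved the replica-symmetric formula for nonconvex costs under the stability condition. Montanari and Saeed [4], building on [5], used the Kac–Rice formula to characterize the local minima when examples are sufficiently plentiful.

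Less is known about the rough picture. Kac–Rice calculations [4, 6] concern expected numbers of critical points. Other results give the free energy of the spherical perceptron [7] and the energies reached by message passing [8]. All of these resolve the energy only to leading order in $N$. For spin glasses, multiple valleys have been found in energy windows that grow with $N$ [9], and an exponential density at energies of order one is known for the pure spherical $p$-spin model [10]. We know of no published result of the latter kind for a learning problem.

Here we prove the exponential law, up to the value of the rate, for Gaussian inputs and bounded, smooth, nondegenerate costs. If no cavity solution is stable, the logarithm of the number of separated states within energy $K$ of the ground state is of order $K$, on all scales from large constants to $N$. No perturbation is added to the model, and no ansatz for replica symmetry breaking is used. For regression with a cost like Tukey's and noise of positive continuous density, we also show that at fixed $K$ these states lie next to true local minima, separated by diverging barriers. The proof has three ingredients.

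(a) *A cavity method based on counting.* We remove $k$ examples and $k$ weights, as in the two cavity steps of [11]. Rigorous versions of these steps have relied on convexity. We assume only that there are $e^{o(k)}$ valleys. The reaction of each valley is then isotropic, and isotropy forces the cavity equations.

(b) *Exclusion of unstable solutions.* A Kac–Rice estimate, in the form developed in [4, 5], shows that the ground state cannot realize an unstable solution. Together with (a), this gives exponentially many valleys.

(c) *Sacrificed examples.* An example that pays the maximal cost, called sacrificed in [12], can be deleted without moving the ground state. We use such examples to show that different valleys are not joined by low paths.

Section 2 states the results. Section 3 develops the cavity method, and Section 4 treats the stability condition. Sections 5 and 6 count valleys and local minima. The appendices contain a determinant estimate and the smooth case. Standard Gaussian inequalities are used as stated in [13].

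## 2. Formulation

The weights are $J=(m,w)\in\mathbb R\times\mathbb R^N$, with the first coordinate along the teacher. There are $p=p_N$ independent, identically distributed examples, and $p/N\to\alpha\in(0,\infty)$. Example $\mu$ has a standard Gaussian input $X_\mu=(s_\mu,\xi^\mu)$ and a real output $S_\mu$. The pair $y_\mu=(s_\mu,S_\mu)$ has a fixed law and is independent of $\xi^\mu$. This covers random outputs and noisy teachers. With activations $x_\mu(J)=X_\mu\cdot J$ and weight decay $\lambda>0$, the energy is

$$E(J)=\sum_{\mu=1}^p\ell(x_\mu(J),y_\mu)+\frac{\lambda N}{2}|J|^2 .$$

Primes on $\ell$ denote $x$-derivatives, and $\langle\cdot\rangle$ averages over one example. We assume throughout:

- **(A1)** $0\le\ell\le1$. The functions $\ell,\ell',\ell''$ are bounded and continuous, and $\ell''$ is Lipschitz in $x$, uniformly in $y$.
- **(A2)** $\langle\ell'(ms,y)^2\rangle>0$ for every $m$.

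Let $E_*=\min E$ and $\mathcal V(K)=\{J:E(J)\le E_*+K\}$. The *number of valleys* $\aleph_\epsilon(K)$ is the largest number of points of $\mathcal V(K)$ at mutual distances greater than $\epsilon$. We write $\aleph^{\rm loc}_\epsilon(K)$ when the points must also be local minima of $E$.

**The cavity equations.** Fix $\theta=(m,\rho,\gamma)$ with $\rho,\gamma>0$. The cavity activation is $h=ms+\rho z$, where $z$ is standard Gaussian and independent of $y$. Put

$$x=x_\gamma(h,y)\in\arg\min_{x}\Big\{\ell(x,y)+\frac{(x-h)^2}{2\gamma}\Big\},\qquad F=h-x=\gamma\ell'(x,y).$$

The minimizer is nondecreasing in $h$, and is unique except at countably many $h$. Let $\nu_\theta$ be the law of $(x,y)$. We call $\theta$ a *solution* if

$$\rho^2=\alpha\langle F^2\rangle,\qquad \lambda\gamma=1-\alpha\chi,\qquad \lambda\gamma m=-\alpha\langle sF\rangle,\qquad\text{where }\chi=\frac{\langle zF\rangle}{\rho}.\tag{1}$$

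It is *stable* if $x_\gamma(\cdot,y)$ is locally absolutely continuous for almost every $y$, and

$$\alpha\big\langle(1-\partial x/\partial h)^2\big\rangle\le1.\tag{2}$$

Its energy is $e(\theta)=\alpha\langle\ell(x,y)\rangle+\frac\lambda2(m^2+\rho^2)$. Let $e_s$ be the infimum of $e$ over stable solutions, with $e_s=\infty$ if there are none. Our hypothesis for roughness is

$$\limsup_{N\to\infty}\ \mathbb E E_*/N<e_s.\tag{U}$$

In particular, (U) holds whenever no solution is stable.

**Theorem 1 (density of valleys).**

(i) There are $c,C>0$ such that, for $1\le K\le N$,
$$\mathbb P\big(\log\aleph_\epsilon(K)\le CK/\epsilon^2\text{ for all }\epsilon>0\big)\ge1-Ce^{-cK}.$$

(ii) Under (U), there are $\epsilon,c,K_0>0$ such that, for all $N\ge K\ge K_0$,
$$\mathbb P\big(\log\aleph_\epsilon(K)\ge cK\big)\ge1-e^{-cK}.$$

Under (U), a macroscopically different state therefore exists at an energy cost that stays bounded in probability as $N\to\infty$.

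The next result concerns the following regression models, which include Tukey's cost $u(r)=(1-r^2)_+^3$ with Gaussian noise.

- **(R)** $\ell(x,y)=1-u(x-S)$, where $u\not\equiv0$ has compact support, and $S=X\cdot B+\zeta$. Here $B=(\sigma,0)$ with $\sigma\ge0$ fixed. The noise $\zeta$ is independent of the input and has a positive continuous density on $\mathbb R$.

**Theorem 2 (density of local minima).** Under (R) and (U), there are $\epsilon,c,C,K_0>0$ such that, for every fixed $K\ge K_0$,
$$\liminf_{N\to\infty}\mathbb P\big(e^{cK}\le\aleph^{\rm loc}_\epsilon(K)\le e^{CK}\big)\ge1-e^{-cK}.$$
For every fixed $D$, with probability tending to one, every path between two points more than $\epsilon$ apart rises above $E_*+D$.

For the converse, define the replica-symmetric energy
$$\phi(m,\rho)=\tfrac\lambda2(m^2+\rho^2)+\inf\big\{\alpha\langle\ell(h-U,y)\rangle:\ \alpha\langle U^2\rangle\le\rho^2\big\},\qquad\rho\ge0,$$
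where $U$ is any random variable coupled with $(z,y)$.

**Theorem 3 (single valley).** Suppose that $\phi$ has a unique minimizer $(m,\rho)$, and that $(m,\rho,\gamma)$ is a stable solution for some $\gamma$. Then for every $\epsilon>0$ there is $c>0$ such that $\mathbb P(\aleph_\epsilon(cN)=1)\to1$.

Appendix B shows that $\phi$ attains its minimum and that every minimizer belongs to a solution. So when (1) has exactly one solution, its stability decides between one valley and exponentially many.

Condition (U) is easy to check for few examples and weak weight decay. Let $\kappa_0=\operatorname{ess\,sup}_y\sup_x(-\ell'')$, which is positive by (A1) and (A2). At a stable solution, $x_\gamma(\cdot,y)$ is continuous and onto, so $1+\gamma\ell''\ge0$ for all $x$, and $\gamma\le1/\kappa_0$. Monotonicity gives $\chi\le1$, so $\lambda\gamma\ge1-\alpha$. Hence **(U) holds whenever $\lambda<(1-\alpha)\kappa_0$.** This applies, for instance, to the logistic perceptron with squared error and noisy outputs in $[0,1]$.

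**Basic estimates.** Let $X$ and $\Xi$ be the matrices with rows $X_\mu$ and $\xi^\mu$, and let $f(J)=(\ell'(x_\mu(J),y_\mu))_{\mu\le p}$. Then $\nabla E=X^Tf+\lambda NJ$. The event $\Omega=\{\|X\|\le C\sqrt N\}$ fails with probability at most $e^{-cN}$. On $\Omega$,

$$\|\nabla^2E\|\le CN,\qquad|\nabla E(J)|^2\le CN\,(E(J)-E_*).\tag{3}$$

Since $|J|^2\le2E(J)/\lambda N$ and $E_*\le p$, the set $\mathcal V(2N)$ lies in a ball of fixed radius $R$ about the origin. We write $\nu(J)$ for the empirical law of the pairs $(x_\mu(J),y_\mu)$.

Let $b\sim\mathcal N(0,I/N)$ be independent of the data. The minimizer $\hat J=(\hat m,\hat w)$ of $E(J)-b\cdot J$ is almost surely unique, because the minimum value is concave in $b$. It is thus a symmetric function of the examples. Put $\hat\rho=|\hat w|$ and $\hat\gamma=\hat\rho\sqrt N/|f(\hat J)|$. For large $N$, except with probability $e^{-cN}$,

$$|b|\le2,\qquad \hat J\in\mathcal V(4R),\qquad c\le\hat\rho,\hat\gamma\le C.\tag{4}$$

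To check the last bounds, note that (A2) and independence give $|\Xi^Tf(m,0)|\ge cN$ for each $|m|\le R$. By (3) this holds uniformly in $m$. Since $|\nabla E(\hat J)|\le2$, (3) then forces $\hat\rho\ge c$. Finally, $\lambda N\hat\rho\le C\sqrt N|f(\hat J)|+2$ and $|f|\le C\sqrt N$.

## 3. The cavity method

In this section we suppose that valleys are scarce. Along a sequence $N\to\infty$, let $k\to\infty$, $k=o(K)$, $K\le N$ and $\epsilon,\delta\to0$. Assume that

$$H=\{\aleph_\epsilon(K)\le e^{\delta k}\}\quad\text{satisfies}\quad\mathbb P(H)\ge e^{-\delta k}.\tag{5}$$

Increasing $\epsilon$ enlarges $H$, so we may take $\epsilon\ge(k/N)^{1/4}$.

Call a sequence of events *typical* if its conditional probability given $H$ tends to one. Any event with failure probability at most $e^{-ck}$ is typical. Statements with $o(\cdot)$ below are typical for each fixed tolerance and each fixed choice of the constants in $O(\cdot)$.

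**Proposition 4.** Assume (5), and fix countably many typical events. Along a subsequence one can choose realizations of the randomness for which each of these events eventually holds, and
$$(\hat m,\hat\rho,\nu(\hat J))\to(m,\rho,\nu_\theta),\qquad E_*/N\to e(\theta),$$
for some solution $\theta$ of (1).

### 3.1 Isotropy of the reaction

The first lemma uses the concentration argument from Milman's proof of Dvoretzky's theorem [14].

**Lemma 5.** Let $G$ be a standard Gaussian matrix with $k$ or $2k$ rows. Let $T_a$ be at most $e^{k/\epsilon}$ nonempty sets, independent of $G$, within distance $O(\epsilon)$ of the origin. For every $a$, every $t\in T_a$ with $|Gt|=O(\sqrt k)$, and every vector $q$ with $|q|=|Gt|+o(\sqrt k)$, some $t'\in T_a$ satisfies $Gt'=q+o(\sqrt k)$.

*Proof.* The function $D_a(q)=\operatorname{dist}(q,GT_a)$ is $1$-Lipschitz in $q$ and $O(\epsilon)$-Lipschitz in $G$. Its mean depends only on $|q|$. It deviates from its mean by $\eta\sqrt k$ with probability at most $2e^{-c\eta^2k/\epsilon^2}$. This allows a union bound over $a$ and over an $\eta\sqrt k$-net of a ball of radius $O(\sqrt k)$. Hence $D_a(q)=D_a(Gt)+o(\sqrt k)=o(\sqrt k)$. ∎

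Let $x_I(J)\in\mathbb R^k$ be the activations of the first $k$ examples. Let $G'$ be an independent standard Gaussian $k\times N$ matrix, and put
$$\Phi=(G'G'^T)^{-1/2}G',\qquad v(J)=\sqrt N\,\Phi w .$$
The vector $v$ has two meanings. It consists of $k$ rescaled weights in a random orthonormal basis. It also approximates the activations $G'w$ of $k$ extra examples that carry no cost, because $\|G'G'^T/N-I\|=o(1)$. By independence, $\hat v=v(\hat J)$ has length $(\hat\rho+o(1))\sqrt k$.

Call $J$ *near* if
$$|J-\hat J|=O(\epsilon),\qquad E(J)-E_*=O(k),\qquad |x_I(J)|+|v(J)|=O(\sqrt k).$$
Let $E^-$ be the energy without the first $k$ examples.

**Lemma 6 (removing examples).** There is $h\in\mathbb R^k$ with $|h|=O(\sqrt k)$ and the following properties.

(a) For each bounded Lipschitz $\psi$, $\ k^{-1}\sum_{i\le k}\psi(h_i,y_i)=\langle\psi(\hat ms+\hat\rho z,y)\rangle+o(1)$.

(b) Put $\Pi(J)=(x_I(J)-h,\ v(J)-\hat v)\in\mathbb R^{2k}$. For every near $J$ and every $q$ with $|q|=|\Pi(J)|+o(\sqrt k)$, there is a near $J'$ with
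$$\Pi(J')=q+o(\sqrt k),\qquad E^-(J')\le E^-(J)+1 .$$

*Proof.* Since $0\le E-E^-\le k$, the set $T=\{E^-\le\min E^-+K/2\}$ lies in $\mathcal V(K)$ and contains $\hat J$ and all near points. Choose a maximal $\epsilon$-separated set of centers $J_a=(m_a,w_a)$ in $T$, using only the last $p-k$ examples. On $H$ there are at most $e^{\delta k}$ centers. Condition on those examples, assuming this bound.

Let $J_0$ be a center within $\epsilon$ of $\hat J$, chosen without reference to $G'$, and put $h=x_I(J_0)$. Hoeffding's inequality, the $\chi^2$ tail bound and a union bound over centers give (a) and the bound on $|h|$.

For (b), let $G$ consist of the rows $\xi^1,\dots,\xi^k$ and the rows of $G'$. Apply Lemma 5 to the sets
$$\{w-w_a:\ J\in T,\ |J-J_a|\le C\epsilon,\ E^-(J)\le\min E^-+i\},\qquad i=0,1,\dots,O(k).$$
It remains to note that $G(w-w_0)=\Pi(J)+o(\sqrt k)$ whenever either side is $O(\sqrt k)$. Indeed, the teacher coordinate contributes $O(\epsilon\sqrt k)$, and $v(J_0)-\hat v=o(\sqrt k)$ by the independence of $G'$. ∎

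**Lemma 7 (removing weights).** There is $g\in\mathbb R^k$ with $|g|=(\hat\rho/\hat\gamma+o(1))\sqrt k$ and the following property. For every near $J$ and every $v'$ with $|v'|=|v(J)|+o(\sqrt k)$, there is a near $J'$ with
$$v(J')=v',\qquad x_I(J')=x_I(J)+o(\sqrt k),\qquad E(J')\le E(J)+g\cdot(v'-v(J))+o(k).$$

*Proof.* Put $P=I-\Phi^T\Phi$, $\bar J=(m,Pw)$ and $Z=\Xi\Phi^T$. Conditionally on $\Phi$, $\Xi P$ and the $y_\mu$, the $p\times k$ matrix $Z$ is standard Gaussian. Moreover, $x(J)=x(\bar J)+Zv(J)/\sqrt N$.

If $J$ is near, or $J=\hat J$, then $|J-\bar J|=O(\sqrt{k/N})$, and (3) gives $E(\bar J)=E_*+O(k)$. So the minimum $\bar E_*$ of $E$ on the subspace $\{v=0\}$ is $E_*+O(k)$. The set
$$\bar T=\{J: v(J)=0,\ E(J)\le\bar E_*+K/2\}$$
therefore lies in $\mathcal V(K)$ and contains all these projections. It does not depend on $Z$. Choose at most $e^{\delta k}$ centers $\bar J_a$ in it as before, and let $\bar J_0$ be one within $\epsilon$ of the projection of $\hat J$. Put
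$$g=Z^Tf(\bar J_0)/\sqrt N,\qquad d_\mu=\ell''(x_\mu(\bar J_0),y_\mu),\qquad\bar d=\frac1N\sum_\mu d_\mu .$$

Three estimates are typical.

1. The length of $g$ is as stated. This follows from the $\chi^2$ bound and a union bound over centers, since $|f(\bar J_0)-f(\hat J)|=o(\sqrt N)$.
2. $\|Z^T\operatorname{diag}(d)Z/N-\bar dI\|=o(1)$. This follows from Bernstein's inequality on a net of $9^k$ directions and a union bound over centers.
3. Every submatrix of $Z$ with $O(\epsilon N)$ rows has norm $o(\sqrt N)$, since there are only $e^{o(N)}$ such submatrices.

Let $|\bar J-\bar J_0|=O(\epsilon)$ and $|v|=O(\sqrt k)$, and expand each cost to second order in $Zv/\sqrt N$. The vector of second derivatives at the intermediate points differs from $d$ by $O(\epsilon\sqrt N)$ in norm. Its entries are bounded, and only $O(\epsilon N)$ of them differ from $d_\mu$ by more than $\sqrt\epsilon$. Estimates 2 and 3 give

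$$E(J)=E(\bar J)+(g+r(\bar J))\cdot v+\tfrac12(\lambda+\bar d)|v|^2+o(k),\qquad r(\bar J)=\frac{Z^T(f(\bar J)-f(\bar J_0))}{\sqrt N}.\tag{6}$$

For near $J$ we have $|r(\bar J)|=O(\sqrt k)$ by (3), because $g+r(\bar J)=\Phi\nabla_wE(\bar J)/\sqrt N$.

Now apply Lemma 5 to $Z^T$ and to the sets of vectors $(f(\bar J)-f(\bar J_a))/\sqrt N$, where $\bar J\in\bar T$ is restricted as follows:

- $|\bar J-\bar J_a|\le C\epsilon$;
- $E(\bar J)\le\bar E_*+i$, for a given integer $i=O(k)$;
- $x_I(\bar J)$ lies in a given ball of radius $\epsilon\sqrt k$, from a fixed cover of the ball of radius $C\sqrt k$.

These sets do not depend on $Z$. They have radius $O(\epsilon)$, and their number is at most $e^{\delta k}O(k)(C/\epsilon)^k\le e^{k/\epsilon}$.

Take a rotation sending $v(J)$ to $v'+o(\sqrt k)$. Lemma 5 gives $\bar J'$ in the same set as $\bar J$, with $r(\bar J')$ equal to the rotated $r(\bar J)$ up to $o(\sqrt k)$. Let $J'=\bar J'+(0,\Phi^Tv'/\sqrt N)$. In (6), the terms $r\cdot v$ and $|v|^2$ change by $o(k)$, and $E(\bar J')\le E(\bar J)+1$. Estimate 3 shows that $v$ contributes only $o(\sqrt k)$ to $x_I$. ∎

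### 3.2 Proof of Proposition 4

Both $H$ and $\hat J$ are symmetric in the examples. Given $H$, the first $k$ examples are therefore a uniform sample from all $p$. Sample averages of bounded functions typically agree with averages under $\nu(\hat J)$. By Markov's inequality, $\hat x=x_I(\hat J)$ satisfies $|\hat x|\le C\sqrt k$ with conditional probability at least $1/2$.

A diagonal argument now gives realizations that satisfy this bound and eventually satisfy each of the countably many typical events in use. In particular, $\hat J$ is near. By (4), we may assume $(\hat m,\hat\rho,\hat\gamma)\to\theta=(m,\rho,\gamma)$ with $\rho,\gamma>0$. The rest of the argument is deterministic.

*The field on the weights.* Apply Lemma 7 to $\hat J$ with $v'=-|\hat v|g/|g|$. Since $E(\hat J)\le E_*+4R$, we get $g\cdot\hat v\le-|g||\hat v|+o(k)$. Hence $g=-\hat v/\gamma+o(\sqrt k)$, and

$$g\cdot(v'-\hat v)=\frac{|v'-\hat v|^2}{2\gamma}+o(k)\qquad\text{whenever }|v'|=|\hat v|.\tag{7}$$

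*The reaction on the examples.* Define
$$Q(x)=\sum_{i\le k}\Big[\ell(x_i,y_i)+\frac{(x_i-h_i)^2}{2\gamma}\Big].$$
Let $x'\in\mathbb R^k$ be such that $\Delta=|x'-h|^2-|\hat x-h|^2$ satisfies $|\Delta|\le\rho^2k$. We claim that

$$Q(\hat x)\le Q(x')+o(k).\tag{8}$$

Choose $v'$ with $|v'|=|\hat v|$ and $|v'-\hat v|^2=|\Delta|$.

If $\Delta\ge0$, use Lemma 7 to move $\hat v$ to $v'$. By (7), this costs at most $\Delta/2\gamma+o(k)$. The new point has $|\Pi|^2=|x'-h|^2+o(k)$. Lemma 6 then moves $\Pi$ to $(x'-h,0)$, raising $E^-$ by at most one.

If $\Delta<0$, first use Lemma 6 to move $\Pi(\hat J)=(\hat x-h,0)$ to $(x'-h,v'-\hat v)$, which has the same length. Then use Lemma 7 to return $v$ to $\hat v$. By (7), this gains at least $|\Delta|/2\gamma-o(k)$.

In both cases the final energy is at most $E(\hat J)+Q(x')-Q(\hat x)+o(k)$. It is also at least $E_*$, which proves (8).

*The activation distribution.* Fix $M$, and consider the indices with $|\hat x_i-h_i|\le M$. Recall that $|x_\gamma(h_i,y_i)-h_i|\le\gamma\|\ell'\|_\infty$. We can therefore split these indices into a bounded number of groups, so that replacing $\hat x_i$ by $x_\gamma(h_i,y_i)$ on any one group gives $|\Delta|\le\rho^2k$. By (8), the corresponding terms of $Q(\hat x)$ exceed their minima by $o(k)$ in total. The remaining indices number $O(k/M^2)$.

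The empirical laws of $(h_i,\hat x_i,y_i)$ are tight. In any limit, $x$ almost surely minimizes $\ell(x,y)+(x-h)^2/2\gamma$. By Lemma 6(a), $h=ms+\rho z$, so $x=x_\gamma(h,y)$ almost surely. Thus the sample law converges to $\nu_\theta$, and so does $\nu(\hat J)$. This also gives $E_*/N\to e(\theta)$.

*The equations.* The definition of $\hat\gamma$ gives $\rho^2=\alpha\langle F^2\rangle$. Take the components of $\nabla E(\hat J)=b$ along the teacher and along $\hat w$. Second moments are bounded on $\Omega$, so we may pass to the limit:
$$\lambda\gamma m+\alpha\langle sF\rangle=0,\qquad\lambda\gamma\rho^2+\alpha\langle(\rho z-F)F\rangle=0 .$$
These give the other two equations of (1). ∎

## 4. Steady states and the stability condition

This section does not assume (5).

**Proposition 8.** Let $\theta$ be a solution that is not stable. There are $c>0$ and a neighborhood $\mathcal U$ of $(m,\rho,\nu_\theta)$, with the weak topology on laws, such that for large $N$
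$$\mathbb P\big((\hat m,\hat\rho,\nu(\hat J))\in\mathcal U\big)\le e^{-cN}.$$

*Proof. A second susceptibility.* Let $d=\ell''(x,y)$ under $\nu_\theta$. Differentiating $h=x+\gamma\ell'(x,y)$ gives $(1+\gamma d)\,\partial x/\partial h=1$ almost everywhere, so $1+\gamma d>0$ almost surely. Gaussian integration by parts for the monotone function $x_\gamma$ gives

$$1-\chi=\langle zx\rangle/\rho\ \ge\ \langle(1+\gamma d)^{-1}\rangle.\tag{9}$$

Equality holds exactly when $x_\gamma(\cdot,y)$ is locally absolutely continuous for almost every $y$. For $0<t\le\gamma$, define
$$L(t)=\lambda t-1-\log t+\alpha\langle\log(1+td)\rangle,$$
$$\kappa(t)=\lambda t-1+\alpha\Big\langle\frac{td}{1+td}\Big\rangle,\qquad A(t)=\alpha\Big\langle\Big(\frac{td}{1+td}\Big)^2\Big\rangle .$$
By (9), $L$ and $\kappa$ are continuous up to $t=\gamma$. The function $\kappa$ is concave, $\kappa(0+)=-1$, and $A$ is nondecreasing. For $t<\gamma$,
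$$tL'=\kappa,\qquad t\kappa'=\kappa+1-A .$$

Equations (1) and (9) give $\kappa(\gamma)\ge0$. If absolute continuity fails, then $\kappa(\gamma)>0$. Otherwise $\kappa(\gamma)=0$, and the failure of (2) means $A(\gamma)>1$, so $\kappa'<0$ just below $\gamma$. In either case $\kappa$ has a zero $\tau<\gamma$ and is positive on $(\tau,\gamma)$. Concavity gives $\kappa'(\tau)>0$. Hence

$$A(\tau)<1,\qquad L(\tau)<L(\gamma).\tag{10}$$

*The entropy of the activations.* Given $y$, the density of $x$ on the range of $x_\gamma$ is $1+\gamma d$ times the Gaussian density of $h$. Let $\mathcal D$ be the relative entropy of $\nu_\theta$ with respect to the law of $(h,y)$. By (1),

$$\alpha\mathcal D=\alpha\langle\log(1+\gamma d)\rangle+\frac{\alpha\langle F^2-2\rho zF\rangle}{2\rho^2}=L(\gamma)+\log\gamma+\tfrac12.\tag{11}$$

*Counting.* Let $\varphi$ be the density of $b$. Since $\nabla E(\hat J)=b$, the area formula bounds the probability in question by

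$$\mathbb P(\Omega^c)+\int dJ\ \mathbb E\Big[\mathbf 1_\Omega\,\mathbf 1\{(m_J,|w|,\nu(J))\in\mathcal U\}\,|\det\nabla^2E(J)|\,\varphi(\nabla E(J))\Big],$$

where $J=(m_J,w)$. In the rest of this proof, $o(1)$ tends to zero when $N\to\infty$ and then $\mathcal U$ shrinks.

Fix $J$, and condition on all $x_\mu(J)$ and $y_\mu$. The components of the $\xi^\mu$ orthogonal to $w$ form a standard Gaussian $p\times(N-1)$ matrix $\Xi_\perp$. The corresponding part of the gradient is $\Xi_\perp^Tf$. It is independent of $W=(I-ff^T/|f|^2)\Xi_\perp$. There are four factors to estimate.

1. The allowed $J$ fill a volume of at most $(2\pi e\rho^2/N)^{N/2}e^{o(1)N}$.
2. The condition on $\nu(J)$ has probability at most $e^{-N(\alpha\mathcal D+o(1))}$. This is Sanov's theorem for the pairs $(\xi^\mu\cdot w/|w|,y_\mu)$, with lower semicontinuity of relative entropy.
3. Bound the density of the two remaining gradient components by $N/2\pi$. What is left of $\varphi$ depends only on $\Xi_\perp^Tf$ and has mean at most $(2\pi|f|^2)^{-(N-1)/2}$. Here $|f|^2=N(\rho^2/\gamma^2+o(1))$.
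4. On $\Omega$, the determinant is bounded by a function of $W$ whose mean is at most $N^{N+1}e^{N(L(\tau)+o(1))}$. This is proved in Appendix A.

By (11), the exponential rate of the product is
$$\tfrac12+\log\gamma-\alpha\mathcal D+L(\tau)+o(1)=L(\tau)-L(\gamma)+o(1).$$
By (10), it is negative for small $\mathcal U$. ∎

## 5. The picture of rough energy landscapes

**Proof of Theorem 1(ii).** Suppose that the statement is false. Then for every $j$ there are $N\ge K\ge j$ with
$$\mathbb P\big(\aleph_{1/j}(K)<e^{K/j}\big)>e^{-K/j}.$$
So (5) holds with $k=\lfloor K/\sqrt j\rfloor$ and $\delta=2/\sqrt j$.

By separability, countably many of the neighborhoods in Proposition 8 cover all unstable solutions. Avoiding any one of them is typical. Changing one example changes $E_*$ by at most one, so $E_*=\mathbb EE_*+o(N)$ is also typical, by the bounded differences inequality. Proposition 4 then produces a stable solution with $e(\theta)\le\limsup\mathbb EE_*/N$. This contradicts (U). ∎

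For the upper bound we add one weight. Let $\mathcal W(T)=\mathbb E_g\sup_{J\in T}g\cdot J$ be the Gaussian width of a set $T$.

**Lemma 9.** For $1\le K\le N$, we have $\mathbb P\big(\mathcal W(\mathcal V(K))>C\sqrt K\big)\le Ce^{-cK}$.

*Proof.* Add an input coordinate with an independent Gaussian column $\xi'\in\mathbb R^p$ and weight $t$. Keep the weight decay coefficient $\lambda N$, and let $E^+_*$ be the new minimum.

By rotation invariance, we may generate the larger system first, choose a minimizer, and then choose the added direction uniformly. The component $t_*$ of that minimizer satisfies $\mathbb P(Nt_*^2>K)\le2e^{-cK}$. The Hessian bound (3), for the larger system, gives $E_*\le E^+_*+CNt_*^2$.

On the other hand, for every $J$ and $t$,
$$E^+_*\le E(J)+t\,\xi'\cdot f(J)+CNt^2 .$$
Optimizing over $t$ shows that, except with probability $Ce^{-cK}$,
$$\sup_{J\in\mathcal V(K)}\xi'\cdot f(J)\le C\sqrt{NK}.$$
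By Markov's inequality, the same bound holds for the median of this supremum given the data, except with probability $Ce^{-cK}$. Its mean differs from its median by $O(\sqrt N)$. Hence $\mathcal W(f(\mathcal V(K)))\le C\sqrt{NK}$.

Finally, $\lambda NJ=\nabla E(J)-X^Tf(J)$. The first term has length at most $C\sqrt{NK}$ by (3). The map $X^T$ multiplies widths by at most $\|X\|$, by the Sudakov–Fernique inequality. Each term therefore contributes $O(\sqrt K)$ to $\mathcal W(\mathcal V(K))$. ∎

Theorem 1(i) follows from Sudakov's inequality, $\epsilon\sqrt{\log\aleph_\epsilon(K)}\le C\,\mathcal W(\mathcal V(K))$.

## 6. Barriers and local minima

Separated states could in principle lie along the floor of one long valley. Under (R) they do not.

**Proposition 10.** Assume (R), and fix $K,\epsilon>0$. With probability tending to one, $\mathcal V(K)$ contains no path whose endpoints are at least $\epsilon$ apart.

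The idea is that a few sacrificed examples can dig a narrow well at any chosen place on such a path. Each place would then hold the second-best state with probability bounded below, and there are too many places.

*Proof.* Suppose that, along a subsequence, such a path exists with probability at least $2c_0>0$. Let $J_1,J_2$ be its endpoints, and put $a=(J_1-J_2)/|J_1-J_2|$. Define
$$Y(g)=\sup_J\frac{|g\cdot(J-B)|}{\sqrt{1+E(J)-E_*}} .$$
For an independent standard Gaussian $g$, this is bounded in probability. For energies up to $E_*+N/2$, use Lemma 9 at $K=2^i$ and Gaussian concentration. For larger energies, use $|J|^2\le2E(J)/\lambda N$. So we can fix $M$ such that, with probability at least $c_0$, the path exists and $\mathbb P_g(Y(g)\le M)\ge\frac12$. Call such data *good*.

In this proof we take $b\sim\mathcal N(0,I)$ and put $E_b(J)=E(J)-b\cdot J$. Let $\tilde J$ be its almost surely unique minimizer, and put
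$$\mathbf e=\frac{\tilde J-B}{|\tilde J-B|},\qquad\vartheta(J)=\mathbf e\cdot(J-B).$$

*Step 1: isolating the minimizer.* We claim that there are constants $\eta,c_1,C_1>0$ such that, with probability at least $c_1$, the data are good, $Y(b)\le C_1$, and:

(i) $E_b(J)\ge E_b(\tilde J)+3$ whenever $|J-\tilde J|\ge\eta$;

(ii) on the path, $\vartheta$ covers an interval of length $\eta$ at distance at least $2\eta$ from $\vartheta(\tilde J)$.

Fix good data. For constants $\beta$ and $t\ge\max(K,1)$, let $J_0^\pm$ minimize $E(J)-t(|J|^2/2\pm\beta a\cdot J)$. For large $N$ these points have norm at most $R$. Comparison with $J_1$ and $J_2$ gives
$$a\cdot(J_0^+-J_0^-)\ge\epsilon-(R^2+2)/\beta .$$
Fix $\beta$ so that the right side is at least $\epsilon/2$. For one choice of sign, $J_0=J_0^\pm$ then satisfies $|a\cdot(J_0-B)|\ge\epsilon/4$. With $b_0=t(J_0\pm\beta a)$, the minimality of $J_0$ says that
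$$E_{b_0}(J)-E_{b_0}(J_0)\ge\tfrac t2|J-J_0|^2 .$$

Now let $b=b_0+g$ with $Y(g)\le M$. Comparison with a minimizer of $E$ shows that $J_0$, and every $J$ with $E_b(J)\le\min E_b+3$, lie in $\mathcal V(Ct)$. Here $C$ does not depend on $t$. Hence $\frac t2|J-J_0|^2\le C\sqrt t$ for these $J$.

Put $6\eta=\epsilon^2/(5(R+|B|))$ and fix $t$ large. Then (i) holds, and $|a\cdot(\tilde J-B)|\ge\epsilon/5$. The latter gives $|\vartheta(J_1)-\vartheta(J_2)|\ge6\eta$, which implies (ii). Since $|b_0|$ is bounded, so is $Y(b)$. Also, a set of probability at least $\frac12$ under $\mathcal N(b_0,I)$ has probability bounded below under $\mathcal N(0,I)$. This proves the claim. Call the event $\mathcal F$.

*Step 2: digging a well.* Let $u$ be supported in $[-a_0,a_0]$, with $u\ge u_0>0$ on some interval. On $\mathcal F$, the path has $E_b\le\min E_b+K_1$ for a constant $K_1$. Fix an integer $q_0>K_1/u_0$. The set
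$$\mathcal R=\{J:E_b(J)\le\min E_b+q_0+3\}$$
contains the path. It lies in $\mathcal V(C)$, because $Y(b)\le C_1$.

Fix a large integer $n$, and consider the finitely many $j$ with $|j|/n\le R+|B|$. A *probe of type $j$* is an example with input $z\mathbf e+g-(g\cdot\mathbf e)\mathbf e$ and noise $\zeta$. Here $g,z,\zeta$ are independent, $g$ is standard Gaussian, $z$ is uniform on $[T,T+1]$, and $\zeta$ is uniform on $[Tj/n-\Lambda,\,Tj/n+\Lambda]$. The constants $\Lambda$ and $T$ are chosen next.

With probability at least $1/4$, we have $Y(g)\le M$ and $|g\cdot\mathbf e|\le2$. The inner product of the probe's input with $J-B$ then differs from $T\vartheta(J)$ by at most a constant $C_2$, for all $J\in\mathcal R$. This constant does not depend on $n$ or $T$. Put $\Lambda=C_2+a_0$, and choose $T$ so that $2\Lambda/T<\min(\eta,1/(3n))$. On this event the probe's $u$ vanishes at every $J\in\mathcal R$ with $|\vartheta(J)-j/n|>2\Lambda/T$.

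Suppose that $j/n$ lies in the interval of (ii). At least $\eta n/2$ indices $j$ do so. Pick a point of the path with $\vartheta=j/n$. With conditional probability bounded below over $\zeta$, the probe has $u\ge u_0$ at that point. So $q_0$ independent probes all have these properties with probability at least some $c_2>0$, independent of $n$ and $T$.

Add these probes one at a time. Each has $u=0$ at $\tilde J$. Follow the minimum of $E_b(J)-E_b(\tilde J)$ over $|J-\tilde J|\ge\eta$. It starts at $3$ or more, falls by at most $1$ per probe, and ends below $0$. After some number $q\le q_0$ of probes it therefore lies in $(1,2]$.

At that moment $\tilde J$ is still the unique minimizer. Indeed, points outside $\mathcal R$ remain more than $3$ above it, and all probes have $u=0$ at the points of $\mathcal R$ within $\eta$ of it. Moreover, by (i), the enlarged training set satisfies the event
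$$\mathcal E_j=\Big\{\text{every minimizer of }E_b\text{ on }\{|J-\tilde J|\ge\eta\}\text{ has }|\vartheta-j/n|<\tfrac1{3n}\Big\}.$$

*Step 3: comparison with ordinary examples.* Relative to an ordinary example, a probe has density $\psi_j(X_\mu\cdot\mathbf e,\zeta_\mu)$. By (R), the function $\psi_j$ is bounded, and it does not depend on $N$. Take $p+q$ ordinary examples, compute $\tilde J$ and $\mathbf e$ from all of them, and put
$$\omega_\mu=\psi_j(X_\mu\cdot\mathbf e,\zeta_\mu)\,\mathbf 1\{\text{example }\mu\text{ has }u=0\text{ at }\tilde J\}.$$
Let $\bar\omega$ be the average of the $\omega_\mu$.

If $l$ given examples all have $u=0$ at $\tilde J$, they pay the maximal cost there. So $\tilde J$ also minimizes the energy without them, and that minimizer is independent of them. Hence $\mathbb E\,\omega_1\cdots\omega_l\le1$. By exchangeability, $\limsup_N\mathbb E\bar\omega^l\le1$ for every $l$, and therefore $\bar\omega\le1+o(1)$ in probability. This double counting is akin to the sampling lemma of [15].

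Now consider $p$ ordinary examples and $q$ probes of type $j$. The probability that the probes have $u=0$ at $\tilde J$, leave it the unique minimizer, and produce $\mathcal E_j$ is at most
$$\mathbb E[\mathbf 1_{\mathcal E_j}\omega_{p+1}\cdots\omega_{p+q}]=\mathbb E[\mathbf 1_{\mathcal E_j}\bar\omega^q]+o(1)\le\mathbb P_{p+q}(\mathcal E_j)+o(1).$$
For each $q$, the events $\mathcal E_j$ are disjoint. Summing over $j$ and $q\le q_0$, and using Step 2, gives
$$c_1c_2\,\eta n/2\le q_0+o(1).$$
This is false for large $n$. ∎

**Proof of Theorem 2.** Apply Proposition 10 with $K+1$ and $\epsilon/4$. Each point of $\mathcal V(K)$ lies in a path component of the bounded open set $\{E<E_*+K+1\}$. The energy attains its infimum on that component at a local minimum, which lies in $\mathcal V(K)$ and within $\epsilon/4$ of the point. So, with probability tending to one,
$$\aleph_\epsilon(K)\le\aleph^{\rm loc}_{\epsilon/2}(K)\le\aleph_{\epsilon/2}(K).$$
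Theorem 1 gives the first assertion, after renaming the constants. The second is Proposition 10 with $K=D$. ∎

## 7. Conclusion

Under (A1) and (A2), a subexponential number of valleys forces a stable solution of the cavity equations. The exponential growth assumed in [1] is thus a consequence of instability, and it already holds at energies comparable to a bounded number of examples.

Two issues remain. First, we have bounded the rate of growth from both sides, but have not shown that it converges. In particular, we do not claim that the one-step equations of [1] give its value. Second, the valleys have been identified with local minima only under (R) and at fixed $K$. For other costs, and for growing $K$, we count separated states of low energy.

## Appendix A: The determinant

We prove item 4 in the proof of Proposition 8. The resulting formula for the logarithmic potential also appears in [4].

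Let $D=\operatorname{diag}(\ell''(x_\mu,y_\mu))$. We use two results from [16].

- If the empirical law of the entries of $D$ tends to the law of $d$, the spectral law of $\Xi_\perp^TD\Xi_\perp/N$ converges in probability to a deterministic law $\varrho$.
- Put $Z(t)=-1/t+\alpha\langle d/(1+td)\rangle$. If $-1/t$ is outside the support of $d$ and $Z'(t)>0$, then $Z(t)$ is outside the support of $\varrho$, and $\int\varrho(dr)/(r-Z(t))=t$.

For $0<t\le\tau$ we have $-1/t<-1/\gamma\le d$, and $Z'(t)=(1-A(t))/t^2>0$ by (10). Also $Z(0+)=-\infty$ and $Z(\tau)=-\lambda$. So the compact support of $\varrho$ lies in $(-\lambda,\infty)$. Moreover,
$$\int\log(r-Z(t))\,\varrho(dr)=-tZ(t)-1-\log t+\alpha\langle\log(1+td)\rangle,$$
because both sides have derivative $-tZ'(t)$ and their difference vanishes as $t\to0$. At $t=\tau$ this gives $\int\log(\lambda+r)\,\varrho(dr)=L(\tau)$.

Let $\psi(r)$ be the logarithm of $|r|$ clipped to an interval $[c,C]$. Choose the interval to contain $\lambda+\operatorname{supp}\varrho$, with $C$ at least the constant in (3). The matrix $\lambda I+W^TDW/N$ differs by rank at most two from a principal submatrix of $\nabla^2E/N$ of codimension two. By interlacing, on $\Omega$,
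$$\log|\det(\nabla^2E/N)|\le\Psi(W)+O(1),\qquad\Psi(W)=\operatorname{tr}\psi(\lambda I+W^TDW/N).$$

On $\Omega$ we also have $\|W\|\le C\sqrt N$. On this set $\Psi$ is $O(1)$-Lipschitz in the Frobenius norm, by the Hoffman–Wielandt inequality. Extend it to all $W$ with the same Lipschitz constant. Gaussian concentration bounds the logarithm of its exponential moment by its median plus $O(1)$. The median is $N(L(\tau)+o(1))$, by the convergence of the spectral law along any sequence of matrices $D$ as above. This proves item 4.

## Appendix B: The smooth landscape

**Minimizers of $\phi$.** Suppose that $\alpha\langle F^2\rangle=\rho^2$ for some $\gamma$. Every admissible $U$ satisfies

$$\alpha\langle\ell(h-U,y)\rangle\ge\alpha\Big\langle\ell(h-U,y)+\frac{U^2}{2\gamma}\Big\rangle-\frac{\rho^2}{2\gamma}\ge\alpha\langle\ell(x,y)\rangle,\tag{12}$$

with equality throughout exactly when $U=F$. In particular, $\phi(m,\rho)=e(\theta)$ at every solution.

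The joint minimum over $(m,\rho,U)$ is attained, by tightness and Fatou's lemma. At a minimizer $\rho>0$, since otherwise (A2) gives a gain linear in $\rho$ from $U\propto\ell'(ms,y)$.

The quantity $\alpha\langle F^2\rangle$ is continuous in $\gamma$ and vanishes as $\gamma\to0$. If it stayed below $\rho^2$ for all $\gamma$, the optimal activation would minimize $\ell(\cdot,y)$ almost surely. Shrinking $(m,\rho,U)$ by a common factor would then lower the value. So it equals $\rho^2$ for some $\gamma$, and $U=F$ by (12). Varying $m$, and scaling $(\rho,U)$, give the other two equations of (1).

**Proof of Theorem 3.** We attain the energy by message passing, as in [3], and then apply a Gaussian comparison conditionally on the iterates, as in [17].

Regard $F$ as a function of $(z,y)$. For standard Gaussians $z,z'$ with correlation $a$, the Hermite expansion gives
$$\Gamma(a):=\alpha\langle F(z,y)F(z',y)\rangle/\rho^2=\sum_{j\ge0}\pi_ja^j .$$
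Here $\pi_j\ge0$ and $\sum\pi_j=1$, and (2) says that $\sum j\pi_j\le1$. Since $F$ is bounded, $\pi_1\ne1$. It follows that

$$\Gamma(a)>a\qquad\text{for }-1\le a<1.\tag{13}$$

We can approximate $F$ in $L^2$ by smooth, compactly supported functions $\tilde F$ with $\alpha\langle\tilde F^2\rangle=\rho^2$ and $\tilde A=\alpha\langle(\partial_z\tilde F)^2\rangle/\rho^2<1$. To do so, damp the $j$th Hermite coefficient by $r^j$ with $r$ just below one, approximate in the Gaussian Sobolev norm, and normalize.

Starting from a fixed $w^0$ of length $\rho$ and $F^{-1}=0$, iterate
$$\rho z^t=\Xi w^t+F^{t-1},\qquad F^t_\mu=\tilde F(z^t_\mu,y_\mu),\qquad w^{t+1}=-\frac{\Xi^TF^t}{N}+\frac{w^t}{N\rho}\sum_\mu\partial_z\tilde F(z_\mu^t,y_\mu).$$
State evolution [18] gives the following limits in probability, for fixed $t$.

- The empirical law of $(y_\mu,z^0_\mu,\dots,z^t_\mu)$ converges. In the limit the $z^i$ are jointly Gaussian, standard, and independent of $y$.
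- $w^i\cdot w^l\to\rho^2\langle z^iz^l\rangle$. For $i,l\ge1$ this is also the limit of $F^{i-1}\cdot F^{l-1}/N$.
- $w^0\cdot w^l\to0$ for $l\ge1$.

The limiting Gram matrix is nonsingular, by induction, since $\tilde F$ is not constant in $z$. By the Hermite expansion, $1-\langle z^{t-1}z^t\rangle$ contracts by a factor $\tilde A$ at each step. The activations of $(m,w^t)$ are $ms+\rho z^t-F^{t-1}$. Letting $t\to\infty$ and then $\tilde F\to F$ shows that $E_*/N\le e(\theta)+o(1)$ in probability.

Now condition on the $y_\mu$ and on $w^i,z^i$ for $i\le t$. Each $\Xi^TF^i$ with $i<t$ lies in the span of $w^0,\dots,w^t$. On the orthogonal complement of that span, $\Xi$ is therefore a standard Gaussian map into the orthogonal complement of $F^0,\dots,F^{t-1}$. Gordon's inequality [19] states that, for a standard Gaussian matrix $G$, independent standard Gaussian vectors $g,g'$ of its output and input dimensions, and a compact set $\mathcal T$,
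$$\mathbb P\big(\exists(v,x)\in\mathcal T:Gv=x\big)\le2\,\mathbb P\big(\exists(v,x)\in\mathcal T:\big|x-|v|g\big|\le|v||g'|\big).$$

Write a competitor of norm at most $R$ as $J'=(m',w')$, with $w'=\sum c_iw^i+v$ and $v$ orthogonal to the $w^i$. Put $\rho'=|w'|$. In the comparison problem its activations are $m's+\rho'z'-U$, where
$$\rho'z'=\rho\sum c_iz^i+|v|g,\qquad U=\sum c_iF^{i-1}+U_\perp .$$
Here $U_\perp$ is orthogonal to $F^0,\dots,F^{t-1}$, and $|U_\perp|\le|v||g'|$. Hence
$$|U|^2/N\le\rho'^2+o(1),\qquad U\cdot F^{t-1}/N=w'\cdot w^t+o(1).$$

We claim that for suitable $\tilde F$, $t$ and $c>0$, with probability tending to one, the comparison problem has no point with $|J'-(m,w^t)|\ge\epsilon/2$ and energy at most $N(e(\theta)+2c)$. Otherwise, take weak limits as $N\to\infty$, and then let $t\to\infty$, $\tilde F\to F$ and $c\to0$. We obtain parameters $m',\rho'$, standard Gaussians $z,z'$ of correlation $a$ independent of $y$, and a variable $U$, with
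$$\alpha\langle U^2\rangle\le\rho'^2,\qquad\alpha\langle UF(z,y)\rangle=a\rho\rho' .$$
Their energy is at most $e(\theta)=\min\phi$. Uniqueness gives $(m',\rho')=(m,\rho)$, and (12) gives $U=F(z',y)$. Then $\Gamma(a)=a$, so $a=1$ by (13). This contradicts the lower bound on the distance, and proves the claim.

By Gordon's inequality and the bound on $E_*$, with probability tending to one, $\mathcal V(cN)$ lies within $\epsilon/2$ of $(m,w^t)$. ∎

## References

[1] K. Y. M. Wong, S. Li and P. Luo, *Mean-field theory of learning: from dynamics to statics*, arXiv:cond-mat/0006251.

[2] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[3] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, arXiv:2502.20003.

[4] A. Montanari and B. Saeed, arXiv:2602.14969.

[5] K. Asgari, A. Montanari and B. Saeed, arXiv:2502.01953.

[6] A. Maillard, G. Ben Arous and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, MSML (2020); A. Maillard, T. Bonnaire and G. Biroli, arXiv:2602.17779.

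[7] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math.

[8] A. Montanari and K. Zhou, arXiv:2606.28573.

[9] S. Chatterjee, arXiv:0907.3381; J. Ding, R. Eldan and A. Zhai, Ann. Probab. **43** (2015); W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat. Fields **171** (2018).

[10] E. Subag and O. Zeitouni, Probab. Theory Relat. Fields **168** (2017).

[11] M. Mézard, J. Phys. A **22**, 2181 (1989); N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110** (2013).

[12] P. Luo and K. Y. M. Wong, arXiv:cond-mat/0006206 and arXiv:cond-mat/0107405.

[13] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[14] V. D. Milman, Funct. Anal. Appl. **5** (1971).

[15] B. Gärtner and E. Welzl, Discrete Comput. Geom. **25** (2001).

[16] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995); J. W. Silverstein and S.-I. Choi, *ibid.*, 295.

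[17] M. Celentano, *Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, Ann. Probab. **52** (2024).

[18] E. Bolthausen, Commun. Math. Phys. **325** (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57** (2011); R. Berthier, A. Montanari and P.-M. Nguyen, Inf. Inference **9** (2020).

[19] Y. Gordon, in Lecture Notes in Math. **1317** (1988); C. Thrampoulidis, S. Oymak and B. Hassibi, COLT (2015).
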